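# A short proof of the error bound for resilient batch estimation in observable linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kircher, Bako, Blanco and Benallouch bounded the error of a class of optimization-based state estimators for discrete-time linear time-varying systems whose measurements contain outliers. Their theorem assumes that the system is observable on a finite horizon and that a resilience index lies below an explicit threshold. The losses must be continuous, even and positive definite, and must obey generalized forms of homogeneity and of the triangle inequality. This note gives a short, self-contained proof, with the same hypotheses and the same constants. The generalized triangle inequality is put in a symmetric form, which applies in the same way to every term of the cost. One summation and one rescaling then give the bound.

## I. Introduction

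**Context.** Sensor faults and attacks on a communication network can make a few measurements of a dynamic system arbitrarily wrong. A state estimator is called resilient when its error admits a bound that ignores the size of these outliers. Kircher, Bako, Blanco and Benallouch [1] studied this property for Linear Time-Varying (LTV) systems and for estimators that minimize a sum of possibly nonconvex losses. Their main result, [1, Thm. 1], is an explicit error bound. It yields resilience when the measurement loss obeys the ordinary triangle inequality.

**Related works.** Optimization-based estimation under sensor attacks was analyzed without dense noise in [5], with dense noise in [6], and for general convex costs in [7]. A usual route to an error bound compares the cost of the estimate with that of the true state, and then applies the triangle inequality in one direction on the outliers and in the other direction elsewhere. This is the null space argument of compressed sensing [8]. Bounds of this kind for robust regression are given in [3], [9], [10]. The generalized triangle inequality used below already appears in [4].

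The closest works are [1] and its precursor [2]. The latter covers only time-invariant systems with a quadratic process loss and an $\ell_1$ measurement loss. For the general statement, we know of no proof other than that of [1], which has two stages. The first derives separate lower bounds for the dynamics, the moderate measurement errors and the outliers, and then recombines them. The second turns the outcome into a bound on a norm. It relies on closure properties of loss functions [1, Lemma 7], on the minimum of two comparison functions [1, Lemma 8], on a general lower bound for losses [1, Lemma 2], and on a formula for the inverse of that minimum.

**Contributions.** We prove [1, Thm. 1] under its original hypotheses and shorten both stages.

1. One symmetric inequality replaces the three lower bounds and their recombination. It is summed over the whole cost before any measurement is declared an outlier. The outliers enter only at the end, as a choice between the two arguments of a minimum.
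2. Homogeneity is used at a single scale, the norm of the error. It then suffices to take the smaller of two numbers. No closure lemma is needed, and no new comparison function has to be built or inverted.

The comparison with the true trajectory, the use of the resilience index and the normalization on the unit sphere are taken from [1], [2], and are written out in full here. For observable systems and the same losses, the proof also shows that estimates exist. It extends to saturated losses when the noise terms are small enough, and to outliers in individual sensors or in the dynamics under a corresponding index condition.

**Outline.** Sections II and III describe the problem and the estimator. Section IV contains the theorem, its proof and its consequences. Section V gives an example in which the bound is attained, and Section VI concludes.

**Notation.** The class $\mathcal K_\infty$ consists of the increasing bijections of $\mathbb R_{\ge0}$ onto itself. The columns of a matrix $Z$ are written $z_0,z_1,\dots$, and $|\mathbb I|$ is the cardinality of a set $\mathbb I$. For a fixed horizon $T$, we put $\mathbb T=\{0,\dots,T-1\}$ and $\mathbb T'=\{0,\dots,T-2\}$.

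## II. The Estimation Problem

The data come from the LTV system

$$
\Sigma:\quad x_{t+1}=A_tx_t+w_t\quad(t\in\mathbb T'),\qquad y_t=C_tx_t+f_t\quad(t\in\mathbb T),
\tag{1}
$$

with $x_t\in\mathbb R^n$ and $y_t\in\mathbb R^{n_y}$. The matrices are known. The process noise $w_t$ and the measurement noise $f_t$ are unknown, and some of the $f_t$ may be very large.

The system is *observable on* $\mathbb T$ if the matrix obtained by stacking $C_0,\ C_1A_0,\ \dots,\ C_{T-1}A_{T-2}\cdots A_0$ has rank $n$.

**Problem.** From the output matrix $Y\in\mathbb R^{n_y\times T}$, estimate the state matrix $X\in\mathbb R^{n\times T}$ with an error that depends as little as possible on the largest $f_t$.

## III. The Optimization-Based Estimator

### A. Definition of the estimator

Fix $\lambda>0$, losses $\phi:\mathbb R^n\to\mathbb R_{\ge0}$ and $\psi:\mathbb R^{n_y}\to\mathbb R_{\ge0}$, and nonsingular weighting matrices $W_t$ and $V_t$. Write $\phi_t(u)=\phi(W_tu)$ and $\psi_t(u)=\psi(V_tu)$. The estimator of [1] is $\mathcal E(Y)=\arg\min_{Z\in\mathbb R^{n\times T}}V_\Sigma(Y,Z)$, where

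$$
V_\Sigma(Y,Z)=\lambda\sum_{t\in\mathbb T'}\phi_t(z_{t+1}-A_tz_t)+\sum_{t\in\mathbb T}\psi_t(y_t-C_tz_t).
\tag{2}
$$

### B. Properties of the loss functions

The conditions placed in [1] on a loss $\xi$ are the following.

- **(P1)** $\xi(u)=0$ if and only if $u=0$.
- **(P2)** $\xi$ is continuous.
- **(P3)** $\xi(-u)=\xi(u)$ for all $u$.
- **(P4)** For some $q_\xi\in\mathcal K_\infty$, one has $\xi(u)\ge q_\xi(|s|)\,\xi(u/s)$ for all $u$ and all real $s\ne0$.
- **(P5)** For some $\gamma_\xi>0$, one has $\xi(u-v)\ge\gamma_\xi\,\xi(u)-\xi(v)$ for all $u,v$.

Under (P1), taking $v=0$ in (P5) shows that $\gamma_\xi\le1$. We use (P5) in the following symmetric form.

**Lemma 1 (Symmetric triangle inequality).** *If $\xi$ satisfies (P3) and (P5) with constant $\gamma$, then for all $u,v$,*

$$
\gamma\,\xi(u)+\gamma\,\xi(v)\le\xi(u+v)+(1+\gamma)\min\{\xi(u),\xi(v)\}.
\tag{3}
$$

*Proof.* By symmetry in $u$ and $v$, assume $\xi(v)\le\xi(u)$. Then (3) reads $\gamma\xi(u)\le\xi(u+v)+\xi(v)$, which by (P3) is (P5) for the pair $(u,-v)$. ∎

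For $\gamma=1$, this is the reverse triangle inequality rewritten with the classical identity $|a-b|=a+b-2\min\{a,b\}$.

## IV. The Resilience Property

### A. Notation for the analysis

List the $2T-1$ terms of (2) as $V_\Sigma=\sum_kJ_k$. Each $J_k$ is a loss, either $\lambda\phi$ or $\psi$, evaluated at a linear function of the pair $(Y,Z)$. Let $\gamma_k$ be $\gamma_\phi$ or $\gamma_\psi$ accordingly, and put

$$
H_\Sigma(Z)=\sum_k\gamma_kJ_k(0,Z)=\lambda\gamma_\phi\sum_{t\in\mathbb T'}\phi_t(z_{t+1}-A_tz_t)+\gamma_\psi\sum_{t\in\mathbb T}\psi_t(C_tz_t).
\tag{4}
$$

**Definition 1 (Resilience index [1]).** For an observable system and an integer $0\le r\le T$,

$$
p_r=\sup_{Z\ne0}\ \max_{\mathbb I\subset\mathbb T,\ |\mathbb I|=r}\ \frac{\sum_{t\in\mathbb I}\psi_t(C_tz_t)}{H_\Sigma(Z)}.
\tag{5}
$$

The denominator is positive, as the first lines of the proof below show. For $\varepsilon\ge0$, let $\mathbb T_\varepsilon=\{t\in\mathbb T:\psi_t(f_t)\le\varepsilon\}$ and $\mathbb T_\varepsilon^c=\mathbb T\setminus\mathbb T_\varepsilon$. The dense noise is measured by

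$$
\beta_\Sigma(\varepsilon)=\lambda\sum_{t\in\mathbb T'}\phi_t(w_t)+\sum_{t\in\mathbb T_\varepsilon}\psi_t(f_t).
$$

### B. Resilience to timewise sparse errors

**Theorem 1 (Error bound, [1, Thm. 1]).** *Let $\Sigma$ be observable on $\mathbb T$, and let $\phi$ and $\psi$ satisfy (P1)–(P5). Let $\varepsilon\ge0$ and $r=|\mathbb T_\varepsilon^c|$, and assume $p_r<1/(1+\gamma_\psi)$. Then, for every norm on $\mathbb R^{n\times T}$, the minimum $D=\min_{\|Z\|=1}H_\Sigma(Z)$ exists and is positive, and every $\hat X\in\mathcal E(Y)$ satisfies*

$$
\|\hat X-X\|\le h(\alpha),
\tag{6}
$$

*where $h=\max\{q_\phi^{-1},q_\psi^{-1}\}$ and*

$$
\alpha=\frac{2\beta_\Sigma(\varepsilon)+(1-\gamma_\psi)\sum_{t\in\mathbb T_\varepsilon^c}\psi_t(f_t)}{D\,[1-(1+\gamma_\psi)p_r]}.
\tag{7}
$$

The part of $\alpha$ that involves the sum over $\mathbb T_\varepsilon^c$ is denoted by $\delta(\varepsilon)$ in [1].

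*Proof.* If $H_\Sigma(Z)=0$, then (P1) gives $z_{t+1}=A_tz_t$ on $\mathbb T'$ and $C_tz_t=0$ on $\mathbb T$, so $Z=0$ by observability. Being continuous, $H_\Sigma$ therefore has a positive minimum $D$ on the compact unit sphere.

Put $E=\hat X-X$, $a_k=J_k(0,E)$ and $b_k=J_k(Y,X)$. By (1), the $b_k$ are the numbers $\lambda\phi_t(w_t)$ and $\psi_t(f_t)$. Since $(0,E)+(Y,X)=(Y,\hat X)$, inequality (3) gives, for every $k$,

$$
\gamma_ka_k+\gamma_kb_k\le J_k(Y,\hat X)+(1+\gamma_k)\min\{a_k,b_k\}.
$$

Sum over $k$ and use $V_\Sigma(Y,\hat X)\le V_\Sigma(Y,X)=\sum_kb_k$ to get

$$
H_\Sigma(E)\le\sum_k\Big[(1-\gamma_k)\,b_k+(1+\gamma_k)\min\{a_k,b_k\}\Big].
\tag{8}
$$

In the $r$ measurement terms indexed by $\mathbb T_\varepsilon^c$, bound the minimum by $a_k$. These $a_k$ add up to at most $p_rH_\Sigma(E)$, by (5). Every other bracket is at most $2b_k$. Hence

$$
H_\Sigma(E)\le2\beta_\Sigma(\varepsilon)+(1-\gamma_\psi)\sum_{t\in\mathbb T_\varepsilon^c}\psi_t(f_t)+(1+\gamma_\psi)\,p_rH_\Sigma(E),
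$$

that is, $H_\Sigma(E)\le D\alpha$.

We may assume $s=\|E\|>0$. Applying (P4) to each term of (4) yields

$$
D\alpha\ \ge\ H_\Sigma(E)\ \ge\ \min\{q_\phi(s),q_\psi(s)\}\,H_\Sigma(E/s)\ \ge\ \min\{q_\phi(s),q_\psi(s)\}\,D.
\tag{9}
$$

So $q_\phi(s)\le\alpha$ or $q_\psi(s)\le\alpha$, and either way $s\le h(\alpha)$. ∎

The only property of $\hat X$ used above is $V_\Sigma(Y,\hat X)\le V_\Sigma(Y,X)$. The existence of estimates, which has a separate proof in [1, Prop. 1], follows at once.

**Corollary 1 (Existence of estimates).** *If $\Sigma$ is observable on $\mathbb T$ and $\phi,\psi$ satisfy (P1)–(P5), then $\mathcal E(Y)$ is nonempty for every $Y$.*

*Proof.* Any $Y$ arises from (1) with $X=0$, $w_t=0$ and $f_t=y_t$. For large $\varepsilon$ we have $r=0$ and $p_0=0$. Thus (6) bounds the nonempty closed set $\{Z:V_\Sigma(Y,Z)\le V_\Sigma(Y,0)\}$. The continuous function $V_\Sigma(Y,\cdot)$ attains its global minimum on this compact set. ∎

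**Strict resilience.** Under the hypotheses of Theorem 1 with $\gamma_\psi=1$, the outliers disappear from (7), which leaves the bound of [1, Cor. 1]. Inequality (8) shows why. The measurement at time $t$ then contributes $2\min\{\psi_t(C_te_t),\psi_t(f_t)\}$, so it never counts for more than twice the loss of the output error at that time.

**Approximate resilience.** When $\gamma_\psi<1$, the sum over the outliers in (7) can be capped by choosing a bounded $\psi$. Such a loss violates (P4). The case $\psi=1-e^{-\ell}$, with $\ell$ satisfying (P4) as an equality, is treated in [1, Cor. 2] by means of two further lemmas. The proof above handles bounded losses directly, because up to and including (9) it needs $q_\phi$ and $q_\psi$ only to be nonnegative.

**Corollary 2 (Saturated losses).** *Let $\Sigma$ be observable on $\mathbb T$, and let $\phi$ and $\ell$ satisfy (P1)–(P5). Let $\psi=g\circ\ell$, where $g:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ is continuous, concave, nondecreasing and zero exactly at $0$. Define $r$, $p_r$, $D$ and $\alpha$ as above, with $\gamma_\psi=\gamma_\ell$. If $p_r<1/(1+\gamma_\ell)$ and $\alpha<1$, then every $\hat X\in\mathcal E(Y)$ satisfies*

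$$
\|\hat X-X\|\le\max\{q_\phi^{-1}(\alpha),q_\ell^{-1}(\alpha)\}.
$$

*Proof.* Properties (P1)–(P3) pass from $\ell$ to $\psi$. The function $g$ is subadditive and satisfies $g(\theta x)\ge\min\{1,\theta\}\,g(x)$ for $\theta,x\ge0$. Therefore

$$
\gamma_\ell\psi(u)\le g(\gamma_\ell\ell(u))\le g\big(\ell(u-v)+\ell(v)\big)\le\psi(u-v)+\psi(v),
$$

which is (P5). Likewise, for $s>0$,

$$
\psi(u)\ge g\big(q_\ell(s)\ell(u/s)\big)\ge\min\{1,q_\ell(s)\}\,\psi(u/s).
$$

For $s=\|\hat X-X\|>0$, the chain (9) thus gives $\min\{1,q_\phi(s),q_\ell(s)\}\le\alpha$. Since $\alpha<1$, one of $q_\phi(s)$ and $q_\ell(s)$ is at most $\alpha$. ∎

### C. Outliers in individual sensors or in the dynamics

Inequality (8) does not distinguish between process terms and measurement terms, so any set of terms may be regarded as corrupted.

**Corollary 3 (Arbitrary corrupted terms).** *Let $\Sigma$ be observable on $\mathbb T$, and let $\phi,\psi$ satisfy (P1)–(P5). Let $K$ be a set of indices $k$ such that*

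$$
\kappa=\sup_{Z\ne0}\frac{\sum_{k\in K}(1+\gamma_k)J_k(0,Z)}{H_\Sigma(Z)}<1.
$$

*Then, with $b_k=J_k(Y,X)$ and with $D$ and $h$ as in Theorem 1, every $\hat X\in\mathcal E(Y)$ satisfies*

$$
\|\hat X-X\|\le h\left(\frac{2\sum_{k\notin K}b_k+\sum_{k\in K}(1-\gamma_k)b_k}{D(1-\kappa)}\right).
$$

*If $\psi=\|\cdot\|_1$ and $\gamma_\psi=1$, the same holds when each measurement term is listed as $n_y$ separate absolute values, each with $\gamma_k=1$.*

*Proof.* Splitting the $\ell_1$ terms changes neither $H_\Sigma$ nor the derivation of (8). In (8), bound the minimum by $a_k$ for $k\in K$ and by $b_k$ otherwise. This gives

$$
(1-\kappa)H_\Sigma(E)\le2\sum_{k\notin K}b_k+\sum_{k\in K}(1-\gamma_k)b_k,
$$

and we conclude as in (9). ∎

To recover the entrywise bound [1, Thm. 2], take $\psi=\|\cdot\|_1$ and diagonal $V_t$, and let $K$ index the $r$ scalar measurement terms with $b_k>\varepsilon$. Then $\kappa\le2\tilde p_r$, where $\tilde p_r$ is the index (5) taken over sets of $r$ scalar measurement terms. Allowing process terms in $K$ gives an extension to sparse process noise, a possibility mentioned without proof in [1, Sec. II].

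## V. An Example

The bound (6) can hold with equality. Take $n=n_y=1$, $A_t=C_t=W_t=V_t=1$ and $\phi=\psi=|\cdot|$, with $\gamma_\phi=\gamma_\psi=1$ and $q_\phi(s)=q_\psi(s)=s$. Let $\lambda=T=2N$ and $\|Z\|=\max_t|z_t|$. Since $|z_t-z_\tau|\le\sum_{j\in\mathbb T'}|z_{j+1}-z_j|$, we have

$$
V_\Sigma(Y,Z)\ge\sum_{t\in\mathbb T}|y_t-z_\tau|\qquad\text{for every }\tau\in\mathbb T,
\tag{10}
$$

with equality when $Z$ is constant. For $Y=0$ this gives $H_\Sigma(Z)\ge T\|Z\|$, again with equality for constant $Z$. Hence $D=T$ and $p_r=r/T$.

Now fix $r<N$, and let $X=0$ and $w_t=0$. Let $f_t$ equal $0$ at $N$ instants, equal $1$ at $N-r$ instants, and take arbitrary values above $1$ at the other $r$ instants. The number $1$ is a median of the $y_t$, so (10) shows that $\hat X=(1\ \cdots\ 1)$ belongs to $\mathcal E(Y)$. Its error is $1$. For $\varepsilon=1$, the right-hand side of (6) is also

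$$
\frac{2(N-r)}{T(1-2r/T)}=1.
$$

## VI. Conclusion

For observable LTV systems, losses satisfying (P1)–(P5) and $p_r<1/(1+\gamma_\psi)$, the error bound of [1] follows from summing one symmetric inequality and rescaling the error once. The intermediate inequality (8) involves neither a threshold nor a set of outliers, which is why the same computation serves for timewise, entrywise and process outliers. The argument does not address the numerical evaluation of $p_r$.
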